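\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Sym{\mathbb{S}}
\def\K{\mathbf{K}}
\def\D{\mathbf{D}}
\def\B{\mathbf{B}}
\def\x{\mathbf{x}}
\def\h{\mathbf{h}}
\def\w{\mathbf{w}}
\def\ba{\mathbf{a}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Log-barriers without semidefinite representation]{On self-concordant log-barriers without semidefinite representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider convex sets $\K=\{\x\in\R^n: g_j(\x)\geq0,\ j=1,\ldots,m\}$ described by polynomials $(g_j)$ that need not be concave. We construct a compact such set, with nonempty interior and in a large but fixed dimension, for which every $g_j$ is log-concave on $\K$ and the ordinary log-barrier $-\sum_j\ln g_j$ is self-concordant, and yet $\K$ is not the projection of a spectrahedron. So the Helton--Nie conjecture fails even for sets on which the classical barrier method has the guarantees of the Nesterov--Nemirovskii theory. This representation is degenerate, but its small inward perturbations give compact convex sets that satisfy Slater's condition and Lasserre's nondegeneracy condition, have fixed dimension, degrees and self-concordance constant, and require semidefinite representations of unbounded size. An unbounded variant satisfies both conditions, has a self-concordant log-barrier, and has no semidefinite representation at all.
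\end{abstract}

\maketitle

\section{Introduction}

Suppose that a linear function $f$ is to be minimized over a convex set
\begin{equation}
\label{setk}
\K:=\{\x\in\R^n\::\:g_j(\x)\geq0,\quad j=1,\ldots,m\},
\end{equation}
whose \emph{representation} $(g_j)$ consists of polynomials, not necessarily concave. The barrier method follows, as $\mu\to0$, stationary points of $f+\mu F$, where
\begin{equation}
\label{barrier}
F(\x):=-\sum_{j=1}^m\ln g_j(\x)
\end{equation}
is the \emph{log-barrier} of the representation. Lasserre \cite{lasserre} proved that concavity plays no role in the convergence of this method: if $\K$ is compact, and Slater's condition and a nondegeneracy condition hold, then all limit points are global minimizers. He also pointed out that efficiency is another matter. The sets
\begin{equation}
\label{setka}
\K_\ba:=\{\x\in\R^n\::\:g_j(\x)\geq a_j,\quad j=1,\ldots,m\},\qquad \ba\geq0,
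\end{equation}
may be nonconvex for $\ba\neq0$. Even when they are all convex, which he calls the generic convex case, $F$ need not be convex, let alone self-concordant.

Now suppose that none of these difficulties occurs, so that $F$ \emph{is} self-concordant. In the familiar instances there is a simple explanation, namely a hidden convex representation. For example, the constraints $x_1x_2\geq1$, $x_1\geq0$, $x_2\geq0$ of \cite[Example 2]{lasserre} say that a $2\times2$ matrix with affine entries is positive semidefinite. More generally, a set $S\subset\R^n$ has a \emph{semidefinite representation} of size $r$ if
\begin{equation}
\label{sdr}
S=\{\x\in\R^n\::\:\exists\,\w\ \mbox{ such that }\ L(\x,\w)\succeq0\}
\end{equation}
for an affine map $L$ with values in the space $\Sym^r$ of real symmetric $r\times r$ matrices, where the number of auxiliary variables $\w$ is arbitrary. Let $\size S$ be the least such $r$, and $+\infty$ if there is none. It is natural to ask whether this explanation is always available: \emph{if the log-barrier of a polynomial representation is self-concordant, is the problem a semidefinite program in disguise?}

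Nemirovski \cite{nemirovski} asked whether every convex semialgebraic set has a semidefinite representation. Helton and Nie \cite{helton} conjectured that it has, and proved this for compact sets with nonsingular and positively curved boundary. Other sufficient conditions, based on sum-of-squares certificates of convexity, are due to Lasserre \cite{lasserre2} for nondegenerate representations and to Nie \cite{nie} for polynomial matrix inequalities. Scheiderer \cite{scheiderer} disproved the conjecture, and his method has since been applied to separable quantum states \cite{fawzi} and, in a refined form, to copositive matrices \cite{bkt}. However, these counterexamples are given as cones of nonnegative polynomials, or dually as convex hulls of varieties, and they do not come with a self-concordant barrier of the form (\ref{barrier}). On the other side, the main source of such barriers is the class of hyperbolic polynomials (G\"uler \cite{guler}). There, a smoothness assumption yields a semidefinite representation \cite{netzer}, and for strictly hyperbolic polynomials even one without auxiliary variables \cite{kummer}.

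\medskip
\noindent{\bf Contribution.} We answer the above question in the negative. We construct a compact set (\ref{setk}) for which all the $g_j$'s are log-concave on $\K$ and the log-barrier is self-concordant, but which has no semidefinite representation (Theorem \ref{th-main}). Allowing exponential and power cones does not help (Proposition \ref{prop-exp}). Thus the barrier method, applied directly to nonconcave polynomial constraints, solves efficiently some problems whose feasible set has no exact formulation in any of these conic formats.

The construction also has two consequences under Lasserre's nondegeneracy condition. Among compact convex sets that satisfy it, the size of a semidefinite representation is not bounded by \emph{any} function of the dimension, the number and degrees of the constraints, and the self-concordance constant. Among unbounded ones, a semidefinite representation may fail to exist. We do not decide whether every single compact nondegenerate set has finite size.

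At first sight the two requirements conflict. Scheiderer's obstruction needs a family of linear inequalities that encodes all the translates $p(s-\sigma)$ of a form $p$ which is not a sum of squares, whereas the barrier needs finitely many well-behaved polynomials. What reconciles them is that for a \emph{quartic} form, $p(s-\sigma)$ is \emph{quadratic} in $\sigma$ up to terms affine in $s$. All the translates are therefore carried by one matrix polynomial in $s$, which is matrix-convex as soon as $p$ is convex. One additional variable then supplies the curvature needed for self-concordance.

\section{Main result}

The following are the conditions used in \cite{lasserre}.

\begin{assumption}
\label{ass1}
The set (\ref{setk}) is convex, some point satisfies all its defining inequalities strictly (Slater's condition), and $\nabla g_j(\x)\neq0$ whenever $\x\in\K$ and $g_j(\x)=0$ (nondegeneracy).
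\end{assumption}

Given $M\geq2$, we say that the log-barrier (\ref{barrier}) is \emph{$M$-self-concordant} if its domain $\{\x:g_j(\x)>0,\ j=1,\ldots,m\}$ is nonempty and convex, and
\begin{equation}
\label{sc}
(F')^2\leq M\,F'',\qquad |F'''|\leq M\,(F'')^{3/2}.
\end{equation}
Here and below, primes denote derivatives along an arbitrary line $\tau\mapsto\x+\tau\h$, at an arbitrary point $\x$ of the domain. In that case $M^2F/4$ is a self-concordant barrier with parameter $M^3/4$ in the sense of \cite{nesterov}. So on a compact set, and from a point close to the central path, path following reduces the bound on the optimality gap by a factor $\epsilon$ in $O(M^{3/2}\ln(1/\epsilon))$ Newton steps.

We will use the following result. Existence is due to Blekherman, and an explicit example with $k=272$ to Saunderson.

\begin{thm}[\cite{blekherman,saunderson}]
\label{th-form}
For some $k$ there is a convex quartic form on $\R^k$ which is not a sum of squares of quadratic forms.
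\end{thm}

The cone of sums of squares of quadratic forms is closed. Hence, if $p_0$ is a sufficiently large multiple of the form in Theorem \ref{th-form}, then $p_0$ is convex (and so nonnegative) and
\begin{equation}
\label{defp}
p(s):=p_0(s)+\|s\|^4\quad\mbox{is not a sum of squares.}
\end{equation}
Fix such a $p_0$. Throughout, $C$ denotes constants that depend only on $p_0$.

Our variables are $\x=(s,t,Z)\in\R^k\times\R\times\Sym^{k+1}$, a space that we identify with $\R^n$. Put $u:=(t+\|s\|^2)/2$ and $v:=t-\|s\|^2$, and define
\[
Q(s,t):=\begin{pmatrix}
p_0(s)+u^2&-\big(\tfrac12\nabla p_0(s)+2u\,s\big)^T\\[2pt]
-\big(\tfrac12\nabla p_0(s)+2u\,s\big)&\tfrac12\nabla^2p_0(s)+4\,ss^T+2u\,I
\end{pmatrix},
\]
and $G(\x):=Z-Q(s,t)$. Let $e_j(G)$ be the sum of the principal $j\times j$ minors of $G$, that is, the $j$th elementary symmetric function of its eigenvalues. With $m:=k+3$, our representation is
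\begin{equation}
\label{defg}
g_j:=e_j(G)\quad(1\leq j\leq k+1),\qquad g_{m-1}:=v,\qquad g_m:=1-t-\tr Z.
\end{equation}
A symmetric matrix is positive semidefinite (resp.\ definite) if and only if all its $e_j$'s are nonnegative (resp.\ positive). Therefore the first $m-1$ inequalities, taken weakly and strictly, define
\[
\widehat\K:=\{\x: v\geq0,\ G(\x)\succeq0\}\quad\mbox{and}\quad\D:=\{\x: v>0,\ G(\x)\succ0\}.
\]
Note that $\D$ is dense in $\widehat\K$, since $(s,v,G)$ are global coordinates on $\R^n$.

The matrix $Q$ is designed for the following identity. For $\sigma\in\R^k$ let $\hat\sigma:=(1,\sigma)\in\R^{k+1}$, and
\[
f_\sigma(s,t):=p_0(s-\sigma)+\big(\|s-\sigma\|^2+v/2\big)^2\ \geq0.
\]
Then
\begin{equation}
\label{identity}
f_\sigma(s,t)=p(\sigma)-\langle\nabla p(\sigma),s\rangle+\hat\sigma^TQ(s,t)\,\hat\sigma.
\end{equation}
Indeed, as $p_0$ is a quartic form,
\[
p_0(s-\sigma)=p_0(s)-\langle\nabla p_0(s),\sigma\rangle+\tfrac12\sigma^T\nabla^2p_0(s)\,\sigma-\langle\nabla p_0(\sigma),s\rangle+p_0(\sigma),
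\]
while $\|s-\sigma\|^2+v/2=u-2\langle s,\sigma\rangle+\|\sigma\|^2$ has square
\[
(u-2\langle s,\sigma\rangle)^2+2u\|\sigma\|^2-4\|\sigma\|^2\langle\sigma,s\rangle+\|\sigma\|^4.
\]

The first lemma says that $-Q$ is concave and compatible with the domain $\{v>0\}$, in the sense of Nesterov and Nemirovskii \cite[Chapter 5]{nesterov}.

\begin{lem}
\label{lem-Q}
At every point $(s,t)$ with $v>0$, and in every direction $(h,h_0)\in\R^k\times\R$,
\begin{equation}
\label{compatible}
Q''\succeq0\qquad\mbox{and}\qquad \pm\,Q'''\preceq C\,\frac{\|h\|}{\sqrt v}\;Q''.
\end{equation}
In particular, $\D$ and $\widehat\K$ are convex.
\end{lem}

\begin{proof}
Fix $\sigma$ and let $q:=\|s-\sigma\|^2+v/2$, so that $q\geq\|s-\sigma\|^2$ and $q\geq v/2>0$. As $v''=-2\|h\|^2$, we have $q''=\|h\|^2$ and $q'''=0$. By convexity of $p_0$,
\[
f_\sigma''\ \geq\ (q^2)''=2(q')^2+2q\|h\|^2.
\]
The third derivative of $p_0$ at $s-\sigma$ is linear in $s-\sigma$, and $(q^2)'''=6q'\|h\|^2$. Hence
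\[
|f_\sigma'''|\leq C\sqrt q\,\|h\|^3+6|q'|\,\|h\|^2
=\frac{\|h\|}{\sqrt q}\Big(Cq\|h\|^2+6\,|q'|\sqrt q\,\|h\|\Big)
\leq C\,\frac{\|h\|}{\sqrt v}\,f_\sigma'',
\]
with constants independent of $\sigma$. By (\ref{identity}), $f_\sigma''=\hat\sigma^TQ''\hat\sigma$ and $f_\sigma'''=\hat\sigma^TQ'''\hat\sigma$. The multiples of the vectors $\hat\sigma$ are dense in $\R^{k+1}$, and so (\ref{compatible}) follows. Finally, $G$ is matrix-concave on the convex set $\{v>0\}$. Thus $\D$ is convex, and so is its closure $\widehat\K$.
\end{proof}

Next we estimate each term of the log-barrier, uniformly in the right-hand side $\ba$ of (\ref{setka}).

\begin{lem}
\label{lem-barrier}
The polynomials $g_1,\ldots,g_{m-1}$ are log-concave on $\widehat\K$. Moreover, there is a constant $M$ with the following property. If $m'\in\{m-1,m\}$, and $\ba\in\R^{m'}_+$ is such that Slater's condition holds for $(g_j-a_j)_{j\leq m'}$, then $-\sum_{j\leq m'}\ln(g_j-a_j)$ is $M$-self-concordant.
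\end{lem}

\begin{proof}
Let $F_j:=-\ln g_j$. We first show that on $\D$ (for $j=m$, on $\D\cap\{g_m>0\}$),
\begin{equation}
\label{each}
(F_j')^2\leq C\,F_j'',\qquad |F_j'''|\leq C\Big(\sqrt{F_j''}+\sqrt{F_{m-1}''}\Big)F_j''.
\end{equation}

{\it Case when $j\in\{m-1,m\}$.} Then $g_j$ is concave of degree at most two. With $\alpha:=g_j'/g_j$ and $\beta:=-g_j''/g_j\geq0$ we have $F_j'=-\alpha$, $F_j''=\alpha^2+\beta$ and $F_j'''=-2\alpha^3-3\alpha\beta$, whence (\ref{each}). We also record that
\begin{equation}
\label{base}
F_{m-1}''\geq 2\|h\|^2/v,
\end{equation}
where $h$ is the $s$-component of the direction.

{\it Case when $j\leq k+1$.} The polynomial $e_j$ is a multiple of an iterated derivative of the determinant in the direction $I$. So by G\aa rding's theory \cite{garding,guler} it is hyperbolic with respect to every positive definite matrix. More precisely, for $G\succ0$ and $Y\in\Sym^{k+1}$,
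\[
e_j(G+\tau Y)=e_j(G)\prod_{i=1}^j(1+\tau\lambda_i),
\]
where the $\lambda_i$'s are real, and nonnegative if $Y\succeq0$. Hence the derivatives of $\Phi:=-\ln e_j$ at $G$ are
\[
D\Phi[Y]=-\sum_i\lambda_i,\qquad D^2\Phi[Y,Y]=\sum_i\lambda_i^2,\qquad D^3\Phi[Y,Y,Y]=-2\sum_i\lambda_i^3.
\]
In particular $D^2\Phi$ is positive semidefinite, and
\begin{equation}
\label{recession}
D^2\Phi[Y,Y]^{1/2}\leq-D\Phi[Y]\qquad\mbox{for all }Y\succeq0.
\end{equation}
Now $F_j=\Phi\circ G$, with $G''=-Q''\preceq0$ and $G'''=-Q'''$. Let $\alpha:=D^2\Phi[G',G']^{1/2}$ and $\beta:=D\Phi[G'']\geq0$. Then $(F_j')^2\leq j\alpha^2$, $F_j''=\alpha^2+\beta$, and
\[
F_j'''=D^3\Phi[G',G',G']+3\,D^2\Phi[G',G'']+D\Phi[G'''].
\]
In absolute value, the first term is at most $2\alpha^3$. The second is at most $3\alpha\beta$, by the Cauchy--Schwarz inequality and (\ref{recession}). The third is at most $C\beta\|h\|/\sqrt v$, by (\ref{compatible}) and because the linear form $-D\Phi$ is nonnegative on positive semidefinite matrices. Together with (\ref{base}), this yields (\ref{each}).

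By (\ref{each}), $F_1,\ldots,F_{m-1}$ are convex on $\D$. So $g_1,\ldots,g_{m-1}$ are log-concave on $\D$ and, by continuity, on $\widehat\K$. It also follows that the subset $\{\x:g_j(\x)>a_j,\ j\leq m'\}$ of $\D$ is convex. On this subset let $H_j:=-\ln(g_j-a_j)$ and $\rho:=g_j/(g_j-a_j)\geq1$. Since $\rho'=\rho(\rho-1)F_j'$,
\begin{align*}
H_j'&=\rho F_j',\\
H_j''&=\rho F_j''+\rho(\rho-1)(F_j')^2\ \geq\ F_j'',\\
H_j'''&=\rho F_j'''+3\rho(\rho-1)F_j'F_j''+\rho(\rho-1)(2\rho-1)(F_j')^3.
\end{align*}
Therefore $(H_j')^2=\rho(F_j')^2+\rho(\rho-1)(F_j')^2\leq CH_j''$, and
\[
|H_j'''|\leq\rho\,|F_j'''|+3\,|H_j'|\,H_j''\leq C\Big(\sqrt{H_j''}+\sqrt{H_{m-1}''}\Big)H_j'',
\]
with constants independent of $\ba$. Summing over $j\leq m'$ gives (\ref{sc}) for $\sum_jH_j$.
\end{proof}

We turn to semidefinite representations. For $\sigma,y\in\R^k$, introduce the affine function and the point
\[
\ell_\sigma(\x):=p(\sigma)-\langle\nabla p(\sigma),s\rangle+\hat\sigma^TZ\hat\sigma,\qquad
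\x(y):=\big(y,\,\|y\|^2,\,Q(y,\|y\|^2)\big)\in\widehat\K.
\]
By (\ref{identity}), $\ell_\sigma=f_\sigma+\hat\sigma^TG\hat\sigma$, and both $v$ and $G$ vanish at $\x(y)$. So
\begin{equation}
\label{slack}
\ell_\sigma\geq0\ \mbox{ on }\widehat\K,\qquad \ell_\sigma(\x(y))=p(y-\sigma).
\end{equation}
As $\x(0)=0$, we may fix an open ball $\B\subset\R^k$ about the origin such that $g_m(\x(y))>0$ for all $y\in\B$.

The next lemma is Scheiderer's obstruction \cite{scheiderer} (see also \cite{fawzi}), in a form that is stable under limits. We include a proof, which uses the factorization argument of \cite{gouveia} and a rescaling in the spirit of \cite{briet}.

\begin{lem}
\label{lem-obstruction}
Let $(S_i)$ be nonempty subsets of $\R^n$ such that for all $y,\sigma\in\B$,
\begin{equation}
\label{limits}
\lim_{i\to\infty}\dist(\x(y),S_i)=0,\qquad\liminf_{i\to\infty}\ \inf_{S_i}\ell_\sigma\geq0.
\end{equation}
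Then $\size S_i\to\infty$.
\end{lem}

\begin{proof}
Otherwise, after passing to a subsequence, there is an $r$ such that every $S_i$ has a representation (\ref{sdr}) of size $r-1$.

{\it Factorization on one set.} Consider such a set $S$, and let $\mathcal F$ be the smallest face of the positive semidefinite cone that contains all the feasible values of $L$. This face is isomorphic to a positive semidefinite cone, and on the affine space $\{(\x,\w):L(\x,\w)\in{\rm span}\,\mathcal F\}$ the constraint $L\in\mathcal F$ is strictly feasible. By conic duality, every affine function $\ell$ that is nonnegative on $S$ satisfies $\ell(\x)=\tr(B_0L(\x,\w))+c$ at all feasible $(\x,\w)$, for some $B_0\succeq0$ and $c\geq0$. Choose one feasible $\w$ for each $\x\in S$, and append a diagonal entry for $c$. We obtain positive semidefinite matrices $A_\x,B_\ell\in\Sym^r$ with
\begin{equation}
\label{factor}
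\ell(\x)=\tr(A_\x B_\ell)\qquad\mbox{for all $\x\in S$ and all such $\ell$.}
\end{equation}

{\it Passing to the limit.} Let $E\subset\B$ be finite, and let $R:=1+\sup\{p(y-\sigma):y,\sigma\in\B\}$. By (\ref{limits}) there are points $\x_i(y)\in S_i$ converging to $\x(y)$, and numbers $\epsilon_i\to0$ such that $\ell_\sigma+\epsilon_i\geq0$ on $S_i$ for all $\sigma\in E$. So by (\ref{factor}) and (\ref{slack}),
\[
\tr\big(A_i(y)B_i(\sigma)\big)=\ell_\sigma(\x_i(y))+\epsilon_i\ \longrightarrow\ p(y-\sigma),\qquad y,\sigma\in E,
\]
for some positive semidefinite $A_i(y),B_i(\sigma)\in\Sym^r$.

These matrices can be chosen bounded. Indeed, compress them all to the range of $\sum_{y\in E}A_i(y)$, and let $\bar A\succ0$ maximize the determinant on the convex hull of the $A_i(y)$'s. Replace $A_i(y)$ with $\bar A^{-1/2}A_i(y)\bar A^{-1/2}$ and $B_i(\sigma)$ with $\bar A^{1/2}B_i(\sigma)\bar A^{1/2}$. The traces of products do not change, and now the maximizer is the identity. The first-order optimality condition gives $\tr A_i(y)\leq r$. Since the identity is a convex combination of the $A_i(y)$'s, we also get $\tr B_i(\sigma)\leq R$ for large $i$. Padding with zeros and taking a convergent subsequence, we find positive semidefinite $A(y),B(\sigma)\in\Sym^r$ such that
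\begin{equation}
\label{exact}
\tr\big(A(y)B(\sigma)\big)=p(y-\sigma),\qquad\tr A(y)\leq r,\qquad\tr B(\sigma)\leq R,
\end{equation}
for all $y,\sigma\in E$. The bounds do not depend on $E$. Hence by Tychonoff's theorem, there are maps $A$ and $B$ for which (\ref{exact}) holds for all $y,\sigma\in\B$.

{\it A smooth factorization.} The pairs $(B(\sigma),p(\cdot-\sigma))$, $\sigma\in\B$, span a finite-dimensional space. Let those with $\sigma=\sigma_1,\ldots,\sigma_N$ be a basis. The semialgebraic set
\[
\{(y,U)\in\B\times\R^{r\times r}\::\:\tr\big(UU^TB(\sigma_l)\big)=p(y-\sigma_l),\quad l=1,\ldots,N\}
\]
projects onto $\B$, as one may take $U=A(y)^{1/2}$. So it contains the graph of a semialgebraic map $y\mapsto U(y)$, and this map is of class $C^2$ on some nonempty open set $\B'\subset\B$; see e.g.\ \cite{dries}. By linearity, $\tr(U(y)U(y)^TB(\sigma))=p(y-\sigma)$ for every $\sigma\in\B$. Now choose $\sigma$ in $\B'$, and let $(\theta_l)$ be the entries of $B(\sigma)^{1/2}U(\cdot)$. Then
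\[
p(y-\sigma)=\sum_l\theta_l(y)^2,\qquad y\in\B'.
\]
Each $\theta_l$ is $C^2$ and is $O(\|y-\sigma\|^2)$. Thus $\lambda^{-2}\theta_l(\sigma+\lambda z)$ tends to a quadratic form in $z$ as $\lambda\to0$. In the limit $p(z)$ is a sum of squares of quadratic forms, which contradicts (\ref{defp}).
\end{proof}

We can now state and prove our main result.

\begin{thm}
\label{th-main}
Let $g_1,\ldots,g_m$ be the polynomials in (\ref{defg}), and let $\K$ and $\K_\ba$ be as in (\ref{setk}) and (\ref{setka}). There is a constant $M$ such that:
\begin{itemize}
\item[(a)] $\K$ is compact and convex, Slater's condition holds, every $g_j$ is log-concave on $\K$, and the log-barrier (\ref{barrier}) is $M$-self-concordant.
\item[(b)] $\K$ has no semidefinite representation. It is not even a Hausdorff limit of sets with semidefinite representations of bounded size.
\item[(c)] For every sufficiently small $\ba$ with positive entries, the compact set $\K_\ba$ with representation $(g_j-a_j)$ satisfies Assumption \ref{ass1}, and its log-barrier is $M$-self-concordant. However, $\size\K_\ba\to\infty$ as $\ba\to0$.
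\item[(d)] The unbounded set $\K^\infty:=\{\x:g_j(\x)-1\geq0,\ j=1,\ldots,m-1\}$ satisfies Assumption \ref{ass1} and its log-barrier is $M$-self-concordant, but it has no semidefinite representation.
\end{itemize}
\end{thm}

\begin{proof}
Let $M$ be as in Lemma \ref{lem-barrier}.

(a) The set $\K$ is the intersection of $\widehat\K$ with a half-space, hence convex. On $\widehat\K$ we have $t\geq\|s\|^2$, so $u\geq0$ and the diagonal entries of $Q$ are nonnegative. Thus on $\K$,
\[
\|s\|^2\leq t\leq1\qquad\mbox{and}\qquad0\leq\tr G\leq\tr Z\leq1.
\]
As $G\succeq0$, this bounds $s$, $t$, $G$ and $Z=G+Q$, and so $\K$ is compact. For small $t>0$, the point $\x_0:=(0,t,Q(0,t)+tI)$ satisfies all the inequalities strictly. The remaining claims follow from Lemma \ref{lem-barrier}, since $g_m$ is affine.

(b) If $S_i\to\K$ in the Hausdorff distance, then (\ref{limits}) holds by (\ref{slack}) and the choice of $\B$. So $\size S_i\to\infty$ by Lemma \ref{lem-obstruction}. Taking $S_i=\K$ gives $\size\K=+\infty$.

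(c) Let $0<a_j<g_j(\x_0)$ for all $j$. The set $\K_\ba\subset\K$ is convex by log-concavity, and $\x_0$ is a Slater point. If $\x\in\K_\ba$ and $g_j(\x)=a_j$, then concavity of $\ln g_j$ gives
\[
\frac1{a_j}\,\langle\nabla g_j(\x),\x_0-\x\rangle\geq\ln g_j(\x_0)-\ln a_j>0,
\]
so that $\nabla g_j(\x)\neq0$. Hence Assumption \ref{ass1} holds, and self-concordance follows from Lemma \ref{lem-barrier}.

Next, for $\epsilon\in(0,1)$, concavity of $v$, $G$ and $g_m$ shows that all the $g_j$'s are positive on the compact set $(1-\epsilon)\K+\epsilon\x_0$. This set is therefore contained in $\K_\ba$ for small $\ba$. Thus $\K_\ba\to\K$ in the Hausdorff distance as $\ba\to0$, and (b) applies.

(d) Slater's condition holds at any point with $v=2$ and $G=2I$. Convexity, nondegeneracy and self-concordance then follow as in (c). For $\lambda>0$, let $\Lambda:={\rm diag}(\lambda^2,\lambda,\ldots,\lambda)\in\Sym^{k+1}$ and consider the invertible linear map
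\[
\delta_\lambda(s,t,Z):=(\lambda s,\,\lambda^2t,\,\Lambda Z\Lambda).
\]
Since $Q(\lambda s,\lambda^2t)=\Lambda Q(s,t)\Lambda$, this map multiplies $v$ by $\lambda^2$ and replaces $G$ with $\Lambda G\Lambda$. So the sets $S_i:=\delta_{1/i}(\K^\infty)$ are contained in $\widehat\K$, and they all have the same size as $\K^\infty$. If $\x\in\D$, then at $\delta_i(\x)$ both $v$ and the least eigenvalue of $G$ tend to $+\infty$, and so $\x\in S_i$ for all large $i$. As $\D$ is dense in $\widehat\K$, (\ref{limits}) holds. By Lemma \ref{lem-obstruction}, $\size\K^\infty=+\infty$.
\end{proof}

\subsection{Discussion}

By log-concavity, all the sets $\K_\ba$, $\ba\geq0$, are convex. So $\K$ is not convex by accident, but belongs to the generic convex case of \cite{lasserre}. Its representation is degenerate, because $G=0$ at the points $\x(y)$ and $e_j$ has zero gradient at the origin for $j\geq2$. This is why Assumption \ref{ass1} appears only in (c) and (d). With Saunderson's form one has $m=275$ and $n=37674$, and we have made no attempt to reduce these numbers.

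Theorem \ref{th-main} also has a conic version.

\begin{cor}
\label{cor-cone}
There are a pointed closed convex cone $\mathcal C$ with nonempty interior and a homogeneous polynomial $P$ such that $-\ln P$ is a logarithmically homogeneous self-concordant barrier for $\mathcal C$, and $\mathcal C$ has no semidefinite representation.
\end{cor}

\begin{proof}
Let $g:=\prod_jg_j$. Choose positive integers $c$ and $\nu\geq c\deg g$ such that $-c\ln g$ is a self-concordant barrier for $\K$ with parameter $\nu$. Let $\mathcal C$ be the cone generated by $\K\times\{1\}$. By \cite[Proposition 5.1.4]{nesterov}, for a suitable positive integer $N$ the function $N(-c\ln g(\x/\tau)-2\nu\ln\tau)$ is a logarithmically homogeneous self-concordant barrier for $\mathcal C$. It equals $-\ln P$ for the polynomial $P:=(\tau^{2\nu}g(\x/\tau)^c)^N$. A semidefinite representation of $\mathcal C$ would give one of its section $\K$.
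\end{proof}

Hyperbolic polynomials are of interest for interior-point methods because their negative logarithms are self-concordant barriers \cite{guler}. By Corollary \ref{cor-cone}, this property alone does not imply a semidefinite representation of the cone. We do not claim that $P$ is hyperbolic, and so the corollary decides nothing about hyperbolicity cones themselves.

Conic solvers also accept the three-dimensional exponential and power cones. These do not suffice to represent $\K$ either.

\begin{prop}
\label{prop-exp}
The set $\K$ of Theorem \ref{th-main} is not of the form $\{\x:\exists\,\w,\ L(\x,\w)\in\mathcal P\}$ with $L$ affine and $\mathcal P$ a finite product of positive semidefinite cones and three-dimensional exponential and power cones.
\end{prop}

\begin{proof}
Suppose that it is. Proper faces of the three-dimensional factors are polyhedral. So after passing to a face of $\mathcal P$, we may assume strict feasibility and argue as for (\ref{factor}). Choosing a feasible $\w$ for each $\x(y)$, we get
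\[
p(y-\sigma)=\tr\big(A_0(y)B_0(\sigma)\big)+\sum_{i\geq1}\langle A_i(y),B_i(\sigma)\rangle,\qquad y,\sigma\in\B,
\]
where $A_0,B_0\succeq0$, $A_i(y)$ lies in the $i$th three-dimensional cone, and $B_i(\sigma)$ lies in its dual. Write $A_0=UU^T$. Write each $A_i(y)$ as a sum of two terms $c(y)^2b(y)$, with $b(y)$ on the boundary curve of a compact planar base of the cone.

The real exponential field is o-minimal \cite{wilkie}. So by definable choice and cell decomposition \cite{dries}, these choices can be made so that on some open ball $\B'\subset\B$:
\begin{itemize}
\item $U$ and all the $c$'s and $b$'s are of class $C^4$, and each $c$ is either identically zero or nowhere zero;
\item each $b$ is either constant or of the form $\gamma\circ\tau$, with $\gamma$ a $C^4$ arc in the boundary curve and $\tau$ a real $C^4$ function without critical points.
\end{itemize}
Fix $\sigma\in\B'$. Then $p(\cdot-\sigma)$ is a sum of squares of $C^4$ functions and of terms $c^2\,(\varphi\circ\tau)$, where $c(\sigma)\neq0$ and $\varphi\geq0$ is a $C^4$ function of one variable. Every term is $O(\|y-\sigma\|^4)$. For a term of the second kind, this forces $\varphi$ to vanish to order four at $\tau(\sigma)$, and so its quartic Taylor polynomial is a nonnegative multiple of $\langle\nabla\tau(\sigma),y-\sigma\rangle^4$. Comparing quartic Taylor polynomials shows that $p$ is a sum of squares, which contradicts (\ref{defp}).
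\end{proof}

We end with two variants, which show the limits of the positive results of \cite{helton} and \cite{nie}.

\begin{ex}
Let $g:=\prod_jg_j$ and $S_a:=\{\x\in\K:g(\x)\geq a\}$, with $a>0$ small. The barrier $-\ln g$ is self-concordant on a bounded domain, so its Hessian is positive definite \cite{nesterov}. Hence the boundary of $S_a$ is nonsingular and positively curved, and $S_a$ has a semidefinite representation by the theorem of Helton and Nie \cite{helton}. But $S_a\to\K$ as $a\to0$, and so $\size S_a\to\infty$. Therefore no proof of their theorem can give a bound on the size in terms of the dimension and the number and degrees of the defining polynomials only.
\end{ex}

\begin{ex}
If self-concordance is not required, the variable $t$ can be omitted. Let
\[
Q_0(s):=\begin{pmatrix}p(s)&-\tfrac12\nabla p(s)^T\\[2pt]-\tfrac12\nabla p(s)&\tfrac12\nabla^2p(s)\end{pmatrix}.
\]
Since $\hat\sigma^TQ_0(s)\hat\sigma=p(s-\sigma)-p(\sigma)+\langle\nabla p(\sigma),s\rangle$, the quartic matrix polynomial $Q_0$ is matrix-convex on all of $\R^k$. The functions $\ell_\sigma$ are nonnegative on its epigraph $\{(s,Z):Z\succeq Q_0(s)\}$ and take the value $p(y-\sigma)$ at $(y,Q_0(y))$. So by the proof of Lemma \ref{lem-obstruction}, this epigraph has no semidefinite representation. Thus the matrix sos-concavity assumed in \cite{nie} cannot be weakened to matrix concavity.
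\end{ex}

\begin{thebibliography}{99}

\bibitem{blekherman}
G. Blekherman, Convex forms that are not sums of squares, arXiv:0910.0656, 2009.

\bibitem{bkt}
M. Bodirsky, M. Kummer, A. Thom, Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312, 2022.

\bibitem{briet}
J. Bri\"et, D. Dadush, S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, Math. Program. {\bf 153} (2015), 179--199.

\bibitem{dries}
L. van den Dries, {\it Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{fawzi}
H. Fawzi, The set of separable states has no finite semidefinite representation except in dimension $3\times2$, Comm. Math. Phys. {\bf 386} (2021), 1319--1335.

\bibitem{garding}
L. G\aa rding, An inequality for hyperbolic polynomials, J. Math. Mech. {\bf 8} (1959), 957--965.

\bibitem{gouveia}
J. Gouveia, P.A. Parrilo, R.R. Thomas, Lifts of convex sets and cone factorizations, Math. Oper. Res. {\bf 38} (2013), 248--264.

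\bibitem{guler}
O. G\"uler, Hyperbolic polynomials and interior point methods for convex programming, Math. Oper. Res. {\bf 22} (1997), 350--377.

\bibitem{helton}
J.W. Helton, J. Nie, Sufficient and necessary conditions for semidefinite representability of convex hulls and sets, SIAM J. Optim. {\bf 20} (2009), 759--791.

\bibitem{kummer}
M. Kummer, T. Netzer, The generalized Lax conjecture for strictly hyperbolic polynomials, arXiv:2609.24542, 2026.

\bibitem{lasserre2}
J.B. Lasserre, Convexity in semialgebraic geometry and polynomial optimization, SIAM J. Optim. {\bf 19} (2009), 1995--2014.

\bibitem{lasserre}
J.B. Lasserre, On convex optimization without convex representation, arXiv:1006.5137, 2010.

\bibitem{nemirovski}
A. Nemirovski, Advances in convex optimization: conic programming, in {\it International Congress of Mathematicians, Madrid 2006}, Vol. I, Eur. Math. Soc., 2007, 413--444.

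\bibitem{nesterov}
Yu. Nesterov, A. Nemirovskii, {\it Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.

\bibitem{netzer}
T. Netzer, R. Sanyal, Smooth hyperbolicity cones are spectrahedral shadows, Math. Program. {\bf 153} (2015), 213--221.

\bibitem{nie}
J. Nie, Polynomial matrix inequality and semidefinite representation, Math. Oper. Res. {\bf 36} (2011), 398--415.

\bibitem{saunderson}
J. Saunderson, A convex form that is not a sum of squares, Math. Oper. Res. {\bf 48} (2023), 569--582.

\bibitem{scheiderer}
C. Scheiderer, Spectrahedral shadows, SIAM J. Appl. Algebra Geom. {\bf 2} (2018), 26--44.

\bibitem{wilkie}
A.J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. {\bf 9} (1996), 1051--1094.

\end{thebibliography}

\end{document}
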